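# Bending by Pullback: The Steering Forces That RMPflow Builds from a Single Leaf

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow assembles a motion policy by pulling back leaf policies along task maps. For classical free mechanical leaves, the assembled metric determines the motion. We ask how much of this survives for the velocity-dependent metrics of geometric dynamical systems (GDSs), working on $\mathbb R^d$, $d\ge2$, without potentials or dampers. We characterize the smooth structured GDSs with a given positive definite metric. We show that, away from zero velocity, every geometric fabric is a structured GDS with one extra task dimension. We then fix one smooth GDS leaf of polynomial growth in velocity, and allow copies of it with arbitrary task maps, constant weights and velocity gains. We determine all forces that these trees approximate on compact sets with vanishing inertia. The answer is read off from the difference between the leaf and the Euler–Lagrange equation with the same energy. If the difference vanishes, only the zero force is obtained. Every continuous force that does no work is obtained exactly when neither the even nor the odd part of the difference is polynomial in velocity.

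**Note to Practitioners.** GDSs are commonly thought to tie a robot's paths to its priority metric, so that independent steering must be added by hand. We show that task maps alone can supply the steering, provided the leaf passes a test that can be checked by differentiation. A smoothed collision-avoidance metric passes when it is written in the workspace around a disc, and fails when it is written in the distance space. These results concern what a policy class can represent. They do not bound the number of leaves required.

**Index Terms:** Riemannian motion policies, geometric fabrics, gyroscopic forces, universal approximation.

## I. Introduction

In this work, we study which motions RMPflow [1] can generate from geometry alone. For position-dependent metrics the answer is classical. A tree of Riemannian leaves follows the geodesics of its root metric, however that metric was assembled. By Nash's theorem [2], copies of one Euclidean leaf already produce every such system.

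Cheng et al. [1] extend this setting to velocity-dependent metrics. Their GDS equation does not commute with pullback, so they introduce *structured* GDSs, which remember how the root metric factorizes. Later work regards this dependence as a flaw [6] or as bookkeeping. The fabrics literature describes GDSs as tying behavior to the priority metric [4], and as better expressed by unbent Finsler systems [3]. It gains expressivity by adding *bending terms*, which are forces that do no work.

We ask how much the structure can change the motion, and what can be built from copies of one given leaf.

The structure turns out to supply every bending term. At nonzero velocities, each fabric on $\mathbb R^d$ is the pullback of a GDS along a fixed paraboloid. That construction tailors the leaf to the fabric, but our main theorem shows that a fixed leaf can supply the bending to any accuracy. For each smooth GDS leaf of polynomial growth, we compute exactly which forces its weighted, gain-scaled copies can add to a tree at negligible cost in inertia. Some leaves add nothing, some add only restricted families, and the rest add every force that does no work. The last class contains a planar leaf whose own policy is simply $\ddot y=0$. It also contains leaves covered by the stability theorem of [1], which lets us determine the smooth lossless policies that such leaves approximate.

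## II. Motion Policies and Their Trees

### A. Notation

We write $(x,v)$ for a root state, $(y,w)$ for a leaf state, and $a$ for acceleration. The derivative of $H$ with respect to $w$ in the direction $u$ is $\partial_wH[u]$. In the plane, $v^\perp=(-v_2,v_1)$. Smooth means $C^\infty$, and $O(\cdot)$ bounds are locally uniform in position.

### B. RMPs and Pullback

We identify a natural-form Riemannian motion policy (RMP) $[f,M]$ on an open set $U\subset\mathbb R^m$ with the expression
$$\tau(y,w,a)=M(y,w)a+h(y,w),\qquad h=-f .$$
Its motion solves $\tau=0$. A *force* is an RMP with $M=0$. A force $\gamma$ is *gyroscopic* if $v\cdot\gamma(x,v)\equiv0$.

The pullback of [1] along a smooth map $\psi$ with Jacobian $J$ is
$$(\psi^*\tau)(x,v,a)=J^\top\tau\big(\psi(x),\,Jv,\,Ja+D^2\psi(v,v)\big).$$
A *velocity gain* $\kappa>0$ replaces $\tau$ by $\tau^\kappa(y,w,a)=\kappa^{-2}\tau(y,\kappa w,\kappa^2a)$. Since pullbacks compose, we define a *tree built from $\tau$* as a finite sum
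$$\sum_i c_i\,\psi_i^*(\tau^{\kappa_i}),\qquad c_i,\kappa_i>0,\quad \psi_i:\mathbb R^d\to U\text{ smooth}.\tag{1}$$
Unless stated otherwise, convergence of RMPs means locally uniform convergence of both $M$ and $h$.

### C. Geometric Dynamical Systems

Let $H(y,w)$ be a symmetric positive semidefinite metric. Its GDS, without potential or damper, is $\tau_H=(H+\Xi_H)a+\xi_H$, where
$$\Xi_Hu=\tfrac12\,\partial_wH[u]\,w,\qquad \xi_H=\partial_yH[w]\,w-\tfrac12\nabla_y(w^\top Hw).$$
A *structured GDS* with metric $G$ is an RMP $\psi^*\tau_H$ with $G(x,v)=J^\top H(\psi(x),Jv)J$.

A weight and a gain replace $H$ by $cH(y,\kappa w)$. Stacking the task maps therefore shows that every tree of GDS leaves is a structured GDS. If $U=\mathbb R^m$ and $H$ does not depend on $y$, gains can be absorbed into the task maps and weights.

## III. From Energy Conservation to Least Action

### A. Motivating Example

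Let $\delta(y)$ be the distance to an obstacle. The collision leaf of [1] has metric $g=\omega(\delta)u(\dot\delta)$ on the distance space. A designer could instead place the metric $g\,\nabla\delta\nabla\delta^\top$ directly on the workspace. The two choices give the same workspace metric, inertia and energy. Section VI-A shows that their trees nevertheless lie at opposite extremes of expressivity. The following invariant separates them.

### B. The Defect of a Leaf

Call a smooth RMP *lossless* if $h=O(|w|^2)$ at $w=0$ and there is a smooth energy $E$, with $E(y,0)=0$, such that
$$w\cdot\tau(y,w,a)=\partial_yE\,w+\partial_wE\,a\quad\text{for all }(y,w,a).\tag{2}$$
Every smooth $\tau_H$ is lossless, with $E=\frac12w^\top Hw$. Trees of lossless leaves are lossless.

By (2), $w^\top M=\partial_wE$. The inertia thus determines the energy, and we use it to define a Lagrangian as well:
$$E=\int_0^1t\,w^\top M(y,tw)w\,dt,\qquad L:=\int_0^1(1-t)\,w^\top M(y,tw)w\,dt.\tag{3}$$
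The function $\lambda(t)=L(y,tw)$ has $\lambda''=w^\top M(y,tw)w$. Hence $(t\lambda'-\lambda)'=\frac{d}{dt}E(y,tw)$, which gives $w\cdot\nabla_wL-L=E$. So the Euler–Lagrange expression
$$\mathrm{EL}(L)=\nabla_w^2L\,a+(\partial_y\nabla_wL)w-\nabla_yL$$
also satisfies (2). We call
$$\Delta=\tau-\mathrm{EL}(L)$$
the *defect* of $\tau$. It satisfies $w\cdot\Delta\equiv0$. This splitting of an energy-conserving equation into Lagrangian and gyroscopic parts is known [7].

Both (3) and $\mathrm{EL}$ commute with pullbacks, gains and weighted sums. Therefore **the defect of a tree is the same tree built from $\Delta$**. The defect vanishes for position-only metrics. It also vanishes for every one-dimensional lossless leaf, because there $w\Delta\equiv0$ forces $\Delta=0$.

We need the even and odd parts of the defect, and its Taylor terms:
$$\Delta^\pm=\tfrac12\big(\Delta(y,w,a)\pm\Delta(y,-w,a)\big),\qquad \Delta_j=\tfrac1{j!}\,\partial_t^j\big|_{t=0}\Delta(y,tw,t^2a).$$
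Note that $\Delta_0=\Delta_1=0$. Let $D^+$ and $D^-$ be the sets of even and odd $j$, respectively, with $\Delta_j\not\equiv0$. We say that $\Delta^\pm$ is *polynomial* if $D^\pm$ is finite and $\Delta^\pm=\sum_{j\in D^\pm}\Delta_j$. This includes the case $\Delta^\pm=0$. The parts $\gamma^\pm$ of a force are defined in the same way.

## IV. Theoretical Analysis of Expressivity

We establish three results.

1. **Embedding:** we characterize the structured GDSs with a given positive definite metric, and realize fabrics among them.
2. **Classification:** we compute the forces that copies of one leaf generate with vanishing inertia.
3. **Certified trees:** we determine which lossless RMPs are limits of trees whose leaves meet the stability condition of [1].

*Setup.* The configuration space is $\mathbb R^d$ with $d\ge2$. Potentials and dampers are omitted, since they pull back separately and can be added afterwards. Proofs are in the appendices.

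### A. Embedding

We begin with a formula for the effect of the structure.

**Lemma 1.** *Let $G=J^\top H(\psi,Jv)J$, $Q_k=\nabla^2\psi_k$ and $\alpha_k=J^\top\Xi_H(\psi,Jv)e_k$. Then*
$$\psi^*\tau_H-\tau_G=\sum_k\big[(\alpha_k\cdot v)\,Q_kv-(v^\top Q_kv)\,\alpha_k\big].\tag{4}$$

The right side is gyroscopic. It involves derivatives of $H$ in velocity directions transverse to the image of $J$, which $G$ does not record. These derivatives can be prescribed.

**Theorem 1.**

*(a) Let $G\succ0$ be smooth on $\mathbb R^d\times\mathbb R^d$. An RMP is a structured GDS with metric $G$ and smooth $\psi,H$ if and only if it equals $\tau_G+\gamma$ for a smooth gyroscopic force $\gamma$ that is $O(|v|^3)$ at $v=0$.*

*(b) Let $G\succ0$ be smooth on $\{v\ne0\}$, with symmetric positive definite inertia. Let $\gamma$ be any smooth gyroscopic force on $\{v\neq0\}$, and put $\psi(x)=(x,\frac12|x|^2)$. There is a metric $H$ on $\mathbb R^{d+1}$, defined and smooth where the first $d$ velocity components are not all zero, such that*
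$$J^\top HJ=G,\qquad \psi^*\tau_H=\tau_G+\gamma .$$
*Both $H$ and its inertia are symmetric positive definite. If $G$ and $\gamma$ are positively homogeneous in velocity of degrees $0$ and $2$, then $H$ is positively homogeneous of degree $0$.*

Let $L_e$ be a Finsler energy with $G=\nabla_v^2L_e\succ0$. Homogeneity gives $\Xi_G=0$, $Gv=\nabla_vL_e$ and $\frac12v^\top Gv=L_e$, so $\tau_G=\mathrm{EL}(L_e)$. A geometric fabric [3, Def. IV.2] is $\mathrm{EL}(L_e)+\gamma$, with $\gamma$ gyroscopic and positively homogeneous of degree $2$. By part (b), every geometric fabric on $\mathbb R^d$ is a structured GDS on $\{v\ne0\}$, with the same inertia and the same policy.

### B. Classification

Now fix the leaf. Let $\mathcal B(\tau)$ be the set of forces on $\mathbb R^d$ that are limits of trees built from $\tau$. Such a force can be added to any existing tree, to any accuracy on a compact set of states, with an arbitrarily small change of inertia there.

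We say that $\tau$ has *polynomial growth* if, for some integer $K\ge0$, we have $|M|+|h|\le C(1+|w|)^K$ with $C$ locally uniform in $y$.

**Theorem 2.** *Let $\tau$ be a lossless RMP of polynomial growth, with defect $\Delta$. A continuous force $\gamma$ belongs to $\mathcal B(\tau)$ if and only if both of the following hold:*

1. *$\gamma$ is gyroscopic.*
2. *For each sign for which $\Delta^\pm$ is polynomial, and each $x$, the map $\gamma^\pm(x,\cdot)$ is a polynomial whose nonzero homogeneous components have degrees in $D^\pm$.*

The criterion does not compare the dimension of the leaf with that of the robot. Call a leaf *universal* if $\mathcal B(\tau)$ contains every continuous gyroscopic force. Theorem 2 immediately gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 2, $\mathcal B(\tau)=\{0\}$ if and only if $\Delta=0$. In that case every tree is Lagrangian and is determined by its inertia. The leaf is universal if and only if neither $\Delta^+$ nor $\Delta^-$ is polynomial.*

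A universal leaf can supply a Riemannian metric as well as the steering.

**Corollary 2.** *Let $\tau$ be a universal lossless leaf of polynomial growth, with $e^\top M(y_0,0)e>0$ for some $y_0$ and $e$. For every smooth Riemannian metric $G(x)$ and every continuous gyroscopic $\gamma$, the RMP $\tau_G+\gamma$ is a limit of trees built from $\tau$. If $\gamma$ is smooth and vanishes near $\{v=0\}$, the convergence can be taken in $C^r_{\rm loc}$ for any prescribed $r$.*

Since $G\succ0$, the resolved accelerations also converge on compact sets. In particular, one leaf approximates every geometric fabric with a Riemannian energy, in every dimension $d\geq2$.

Each approximating tree is exactly lossless. After a potential $\Phi$ and a damper $B$ are attached, its Lyapunov identity $\frac d{dt}(E+\Phi)=-v^\top Bv$ holds with no approximation error.

### C. Certified Trees

Call a leaf *certified* if it is a GDS of the form required in [1, Theorem 2], with smooth data:
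$$H=R(y)+\sum_ig_i\big(y,\ell_i(y)\cdot w\big)\,\ell_i(y)\ell_i(y)^\top,\qquad R\succeq0,\quad g_i\ge0,\quad t\,\partial_tg_i(y,t)\ge0 .$$
Let $\mathcal K$ be the locally uniform closure of the finite sums of matrix functions
$$v\mapsto\big(g(t)+\tfrac12tg'(t)\big)\big|_{t=\ell\cdot v}\;\ell\ell^\top,\qquad \ell\in\mathbb R^d,\quad g\text{ smooth},\quad g\ge0,\quad tg'\ge0.\tag{5}$$

**Theorem 3.** *A lossless RMP $Ma+h$ on $\mathbb R^d$ is a limit of trees of certified leaves if and only if $M(x,\cdot)\in\mathcal K$ for every $x$.*

Thus the stability condition restricts only the priorities, and does so one configuration at a time. In the limit it places no further restriction on the force of a lossless policy.

## V. Relation to Earlier Approaches

### A. Fabrics and Pullback Bundle Systems

The closest expressivity result we know is the completeness theorem for fabrics [3, Theorem IV.5], reformulated in [5]. It matches any path geometry by adding a bending term computed from that geometry. Theorem 1 realizes these systems within the original framework of [1]. Theorem 2 shows that a fixed leaf suffices to approximate all bending terms, and identifies the leaves of polynomial growth that are universal. It also shows that the Lagrangian picture of GDSs in [3], [4] is exact for leaves with zero defect.

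Bylard, Bonalli and Pavone [6] showed that velocity-dependent GDSs depend on the chart. For invertible $\psi$, formula (4) measures that dependence.

### B. Embedding and Approximation Theory

Our proofs adapt several existing ideas. Rapidly oscillating maps are a standard device of isometric embedding [8]. Viewing variationality as closedness of a one-form on a space of curves underlies the Helmholtz conditions [9, Ch. 5]. The nonpolynomiality criterion parallels the theorem of Leshno, Lin, Pinkus and Schocken for neural networks [10]. Their argument uses biases. A task map acts linearly on velocities and supplies no bias, so we use the Mellin transform instead, and the two parities must be treated separately.

The link between these ideas is Lemma 4 below. It turns any circulation of a leaf around a closed family of loops into a gyroscopic force with no inertia.

## VI. Examples

### A. The Collision Leaf

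Take $U=\{|y|>1\}\subset\mathbb R^2$, $\delta=|y|-1$ and $n=\nabla\delta$. Let $\omega(\delta)=\delta^{-4}$, as in [1]. In place of the $C^1$ velocity gate used there, take
$$u(t)=1+e^{-1/t^2}\quad(t<0),\qquad u(t)=1\quad(t\ge0).$$
On the distance space, the metric $g=\omega u$ has zero defect. All its trees are Lagrangian.

On the workspace, $H=\omega(\delta)\,u(n\cdot w)\,nn^\top$ is certified and has polynomial growth. The RMP $\delta^*\tau_g$ has zero defect and the same inertia as $\tau_H$. Hence the defect of $\tau_H$ is $\tau_H-\delta^*\tau_g$. For $w=\sigma n+\rho n^\perp$, formula (4) gives
$$\Delta=\frac{\omega(\delta)\,\sigma u'(\sigma)}{2|y|}\;\rho\,(\rho n-\sigma n^\perp).$$
This vanishes to infinite order at $w=0$, so every $\Delta_j$ is zero. When $\sigma<0$ and $\rho\ne0$, it is nonzero at $w$ and zero at $-w$. So both $\Delta^+$ and $\Delta^-$ are nonzero, and neither is polynomial. The workspace leaf is universal.

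### B. A Leaf That Moves in Straight Lines

Suppose $N(y,w)$ is symmetric and $Nw\equiv0$. Differentiating this identity gives $\Xi_N=-\frac12N$ and $\xi_N=0$. Since $\tau_H$ is linear in $H$,
$$\tau_{H+2N}=\tau_H+Na.\tag{6}$$

On $\mathbb R^2$, take the metric $I+2N$ with $N=e^{w_1-|w|^2}w^\perp(w^\perp)^\top$. Its GDS is $(I+N)\ddot y=0$. The inertia is bounded, symmetric and positive definite, the energy is $\frac12|w|^2$, and every trajectory is a straight line. The defect $Na$ has nonpolynomial even and odd parts, so this leaf is universal, and no gains are needed.

If the exponential factor is removed, then $\Delta=\Delta_4$. In that case $\mathcal B$ consists exactly of the continuous gyroscopic forces that are homogeneous quartic polynomials in $v$.

### C. An Attracting Geodesic

In [1], the free trajectories of GDSs are called geodesics. For any leaf as in Corollary 2, some planar tree has a closed free trajectory that is exponentially orbitally stable within its energy level.

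To see this, let $\varrho=|x|$, and let $\vartheta$ be the angle by which $v$ points outward from the counterclockwise tangent. Consider $\ddot x=k\,\dot x^\perp$, where $k$ is smooth, vanishes near $v=0$, and equals $\cos\vartheta/\varrho+\vartheta+\varrho-1$ near the unit-speed counterclockwise motion on the unit circle. At unit speed,
$$\dot\varrho=\sin\vartheta,\qquad\dot\vartheta=-\vartheta-(\varrho-1).$$
The linearization at $(1,0)$ is Hurwitz.

By Corollary 2, trees converge to this system in $C^2_{\rm loc}$, and by (3) their energies converge in $C^2_{\rm loc}$ too. The return maps on the energy level $\frac12$, parametrized by $(\varrho,\vartheta)$, then converge in $C^1$. So the attracting fixed point persists.

With zero defect and invertible inertia this cannot happen, because the return map of a Lagrangian system on an energy level preserves volume.

## VII. Conclusion

For lossless leaves of polynomial growth, the defect determines exactly which forces RMPflow can generate with vanishing inertia. Zero defect gives the classical situation, in which the inertia fixes the motion. A defect that is nonpolynomial in both parities allows arbitrary steering. Our approximations use many leaves and rapidly oscillating task maps, and we have not determined how small such trees can be. The classification also leaves open nonsmooth leaves and leaves of faster than polynomial growth.

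## Appendix A: Proofs for the Embedding Results

**Lemma 2.** *For $j\ge1$, the gyroscopic homogeneous polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree $j$ are spanned by*
$$(\ell\cdot v)^{j-1}\big[(\ell\cdot v)k-(k\cdot v)\ell\big],\qquad\ell,k\in\mathbb R^d.\tag{7}$$

*Proof.* By polarization, the maps $(\ell\cdot v)^jk$ span all homogeneous polynomial maps of degree $j$. The linear operator $\gamma\mapsto\gamma-\frac1{j+1}\nabla_v(v\cdot\gamma)$ fixes the gyroscopic ones. It sends $(\ell\cdot v)^jk$ to $\frac j{j+1}$ times (7). ∎

*Proof of Lemma 1.* Put $w=Jv$, $\dot J=\partial_xJ[v]$, $b=\dot Jv$ and $E=\frac12w^\top Hw$. The chain rule gives $\Xi_G=J^\top\Xi_HJ$, so the inertias agree. It also gives
$$\partial_xG[v]\,v=\dot J^\top Hw+J^\top\partial_yH[w]\,w+J^\top(H+2\Xi_H)b,$$
$$\tfrac12\nabla_x(v^\top Gv)=J^\top\nabla_yE+\dot J^\top(H+\Xi_H^\top)w .$$
Subtracting,
$$\xi_G=J^\top\xi_H+J^\top(H+2\Xi_H)b-\dot J^\top\Xi_H^\top w .$$
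The force term of $\psi^*\tau_H$ is $J^\top\xi_H+J^\top(H+\Xi_H)b$. The difference is $\dot J^\top\Xi_H^\top w-J^\top\Xi_Hb$. This equals (4), because the $k$th row of $\dot J$ is $(Q_kv)^\top$. ∎

*Proof of Theorem 1(a).* Necessity follows from (4), since $\alpha_k=O(|v|)$.

Conversely, let $\gamma=O(|v|^3)$ be smooth and gyroscopic. Define the antisymmetric matrix
$$\Omega(x,v)=\int_0^1t\,\big(\partial_v\gamma-\partial_v\gamma^\top\big)(x,tv)\,dt .$$
Differentiating $v\cdot\gamma=0$ gives $\partial_v\gamma^\top v=-\gamma$. Hence $\Omega v=\int_0^1\frac d{dt}[t\gamma(x,tv)]\,dt=\gamma$.

Since $\Omega=O(|v|^2)$, Taylor's formula writes its entries as combinations of the products $v_iv_j$ with smooth coefficients. By Lemma 2, $\gamma$ is then a finite sum of terms $c(x,v)$ times (7), with $j=3$ and $c$ smooth. Such a term equals $(v^\top Sv)Qv-(v^\top Qv)Sv$, where $S=c\,\ell\ell^\top$ and $Q=\ell k^\top+k\ell^\top$. Therefore
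$$\gamma=\sum_{i=1}^n\big[(v^\top S_iv)Q_iv-(v^\top Q_iv)S_iv\big],$$
with $Q_i$ constant and symmetric, and $S_i(x,v)$ smooth and symmetric.

Let $\psi(x)=(x,\frac12x^\top Q_1x,\dots,\frac12x^\top Q_nx)$. Write leaf positions as $(x,z)$ and leaf velocities as $(v,u)$. Set
$$P=G+\sum_i(u_i-x^\top Q_iv)S_i,\qquad H=\operatorname{diag}(PG^{-1}P,\,0)\succeq0 .$$
At the states $(\psi(x),Jv)$ we have $P=G$ and $\partial_{u_i}H=\operatorname{diag}(2S_i,0)$. So $J^\top HJ=G$, and the vector $\alpha$ belonging to the coordinate $z_i$ is $S_iv$. The first $d$ components of $\psi$ have zero Hessian. Formula (4) now gives $\psi^*\tau_H=\tau_G+\gamma$. ∎

*Proof of Theorem 1(b).* Let $M$ be the inertia of $\tau_G$. Write the leaf state as $(x,z)$, $w=(v,u)$, with $v\ne0$. Define
$$\alpha=\frac{\gamma}{|v|^2},\qquad\hat\alpha=(\alpha,0),\qquad\nu=\Big(-x-\frac{u-x\cdot v}{|v|^2}\,v,\;1\Big),\qquad\beta=1+2\alpha^\top(G^{-1}+M^{-1})\alpha,$$
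$$N=\hat\alpha\nu^\top+\nu\hat\alpha^\top+\beta\nu\nu^\top,\qquad H=\operatorname{diag}(G,0)+2N .$$
Both $\hat\alpha$ and $\nu$ are orthogonal to $w$, so $Nw\equiv0$. By (6), $\tau_H=(\tau_G,0)+Na$.

At the states $(\psi(x),Jv)$ we have $\nu=(-x,1)$, so $J^\top\nu=0$ and $J^\top N=\alpha\nu^\top$. Hence $J^\top HJ=G$, and
$$\psi^*\tau_H=\tau_G+\alpha\nu^\top\big(Ja+|v|^2e_{d+1}\big)=\tau_G+\gamma .$$

For positivity, write $N=\beta(\nu+\hat\alpha/\beta)(\nu+\hat\alpha/\beta)^\top-\hat\alpha\hat\alpha^\top/\beta$. The choice of $\beta$ makes $G-2\alpha\alpha^\top/\beta$ and $M-\alpha\alpha^\top/\beta$ positive definite. The last component of $\nu+\hat\alpha/\beta$ is $1$. So $H$ and its inertia $\operatorname{diag}(M,0)+N$ are positive definite. In the homogeneous case, $\alpha$, $\nu$ and $\beta$ all have degree $0$. ∎

## Appendix B: Proof of Theorem 2

### 1) Necessity

Let trees $M_na+h_n$ converge to the force $\gamma$. Since $M_n\to0$, formula (3) gives $L_n\to0$ locally uniformly. Hence the force term $(\partial_x\nabla_vL_n)v-\nabla_xL_n$ of $\mathrm{EL}(L_n)$ tends to zero as a distribution.

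Let $\gamma_n$ be the defect of the $n$th tree, evaluated at $a=0$. Then $\gamma_n\to\gamma$ as distributions. Each $\gamma_n$ is gyroscopic, so $\gamma$ is gyroscopic.

Suppose $\Delta^\pm$ is polynomial. Let $\mathcal P$ be the finite-dimensional space of polynomial maps of $v$ with homogeneous degrees in $D^\pm$. Pullbacks and gains commute with the substitution $(v,a)\mapsto(tv,t^2a)$ for every real $t$. Therefore $\gamma_n^\pm(x,\cdot)\in\mathcal P$ for all $x$.

The space $\mathcal P$ is closed under distributional limits. So $\int\chi(x)\gamma^\pm(x,\cdot)\,dx\in\mathcal P$ for every test function $\chi$. Letting $\chi$ concentrate at a point proves condition 2.

### 2) Circulation detects the defect

Let $\mathbb T=\mathbb R/\mathbb Z$. For a smooth RMP $A$ on $U$ and a smooth map $Y(s,z):\mathbb T^2\to U$, define
$$C_Y[A](t)=\int_{\mathbb T^2}Y_z\cdot A(Y,tY_s,t^2Y_{ss})\,ds\,dz .$$
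For $A=\mathrm{EL}(L)$, integration by parts shows that the $s$-integral equals $-\frac d{dz}\int L(Y,tY_s)\,ds$. Thus $C_Y[\mathrm{EL}(L)]=0$, and
$$C_Y[\tau]=C_Y[\Delta].$$
This function of $t$ has even and odd parts $C_Y[\Delta^\pm]$. Its $j$th Taylor coefficient at $0$ is $C_Y[\Delta_j](1)$. By the growth hypothesis, it is bounded by $C(1+|t|)^{K+2}$.

**Lemma 3.** *Let $A$ be a smooth RMP with $w\cdot A\equiv0$ and force term $O(|w|^2)$. If $C_Y[A](1)=0$ for all $Y$, then $A=0$.*

*Proof.* For a loop $y$, write $A[y]=A(y,y',y'')$. For a smooth family of loops $Y:\mathbb T\times[0,1]\to U$, put
$$W(Y)=\iint Y_z\cdot A[Y(\cdot,z)]\,ds\,dz .$$
Reparametrizing $z$ with fixed endpoints does not change $W$, so families can be made stationary near their ends and concatenated smoothly. The hypothesis then says that $W$ depends only on the two end loops.

Let $\varphi:\mathbb R\to\mathbb R$ be smooth, with $\varphi'>0$ and $\varphi(s+1)=\varphi(s)+1$. The family $Y=y\circ\big((1-z)\,\mathrm{id}+z\varphi\big)$ joins $y$ to $y\circ\varphi$. It has $W=0$, because $Y_z$ is a multiple of $Y_s$.

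Consequently, for any smooth periodic $q$ and small $\epsilon$, the families $y+z\epsilon q$ and $(y+z\epsilon q)\circ\varphi$ have the same $W$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$\int(q\circ\varphi)\cdot A[y\circ\varphi]=\int q\cdot A[y]=\int(q\circ\varphi)\cdot(A[y]\circ\varphi)\,\varphi' .$$
Since $q$ is arbitrary, $A[y\circ\varphi]=\varphi'\,(A[y]\circ\varphi)$.

Choose a loop with any prescribed $2$-jet $(y_0,w,a)$ at $s=0$, and take $\varphi(s)=ts$ near $0$, with $0<t<1$. Then $A(y_0,tw,t^2a)=tA(y_0,w,a)$. The left side is $O(t^2)$, so $A(y_0,w,a)=0$. ∎

The identity $w\cdot\Delta(y,tw,t^2a)=0$ holds for all real $t$. So Lemma 3 applies to $\Delta^\pm$, to each $\Delta_j$, and to their linear combinations.

### 3) Circulation produces a force

Fix an integer $r\ge0$. Let $\mathcal T_d$ be the $C^r_{\rm loc}$-closure of the trees (1) on $\mathbb R^d$. It is a convex cone. Pullback along a smooth map $\mathbb R^d\to\mathbb R^{d'}$ is continuous and preserves trees, so it sends $\mathcal T_{d'}$ into $\mathcal T_d$.

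Let $V_d$ be the set of forces $\gamma$ with $\pm\gamma\in\mathcal T_d$. These are closed linear spaces, also preserved by pullback. Define the closed linear space
$$\Pi=\{p\in C^r(\mathbb R):\ p(v_1)\,v^\perp\in V_2\}.$$

**Lemma 4.** *Let $p_Y(t)=C_Y[\tau](t)/t$, extended smoothly to $t=0$. Then $p_Y(c\,\cdot)\in\Pi$ for every $c\neq0$.*

*Proof.* For $\theta\in\mathbb T^2$, use the task map $\psi_\theta(x)=Y(x/\kappa+\theta)$ on $\mathbb R^2$. Then
$$\kappa^3\,\psi_\theta^*(\tau^\kappa)=DY^\top\,\tau\big(Y,\;DYv,\;\kappa\,DYa+D^2Y(v,v)\big),$$
with $Y$ and its derivatives evaluated at $x/\kappa+\theta$.

For fixed $\kappa$, the Riemann sums over $\theta$ are trees, and they converge in $C^r_{\rm loc}$ to the average over $\mathbb T^2$. That average does not depend on $x$. It has the form $\kappa\bar M(v)a+F(v)$, where $\bar M$ is independent of $\kappa$ and
$$F(v)=\int_{\mathbb T^2}DY^\top\tau\big(Y,DYv,D^2Y(v,v)\big)\,d\theta .$$
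Letting $\kappa\to0$ shows that $F\in\mathcal T_2$.

By (2),
$$v\cdot F(v)=\int_{\mathbb T^2}(v\cdot\nabla_\theta)\big[E(Y,DYv)\big]\,d\theta=0 .$$
Hence $F_2$ vanishes on $\{v_1=0\}$, and $F=\phi(v)v^\perp$ with $\phi=F_2/v_1$ smooth. Since $F_2(t,0)=C_Y[\tau](t)$, we have $\phi(t,0)=p_Y(t)$.

Pulling $F$ back along $x\mapsto(cx_1,\epsilon x_2)$ gives $c\epsilon\,\phi(cv_1,\epsilon v_2)\,v^\perp$. Divide by $|c\epsilon|$ and let $\epsilon\to0$ from either side. This shows that $\pm p_Y(cv_1)v^\perp\in\mathcal T_2$. ∎

### 4) Dilations produce monomials

**Lemma 5.** *Let $p\in C^\infty(\mathbb R)$ be even or odd, polynomially bounded, and not a polynomial. The $C^r_{\rm loc}$-closed span of $\{p(c\,\cdot):c>0\}$ contains $t^j$ for every integer $j>r$ with the parity of $p$.*

*Proof.* Choose an integer $N>r$ with $|p|\le C(1+|t|)^N$. For $\chi\in C_c^\infty(0,\infty)$, put $p_\chi(t)=\int p(ct)\chi(c)\,dc$. All positive dilates of $p_\chi$ lie in the closed span. The substitution $s=c|t|$ shows that $|p_\chi^{(i)}(t)|\le C_i|t|^{N-i}$ for $|t|\ge1$.

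If every $p_\chi$ were a polynomial, each would have degree at most $N$. Letting $\chi$ concentrate at $1$, the same would hold for $p$. We may therefore replace $p$ by a nonpolynomial $p_\chi$ and assume these derivative bounds.

Let $\mu$ be a continuous functional on $C^r(\mathbb R)$ that annihilates all positive dilates of $p$. Differentiating in $c$ at $0$ gives $p^{(i)}(0)\,\mu(t^i)=0$ for all $i$. Let $g\not\equiv0$ be $p$ minus its Taylor polynomial of degree $N$. Then $\mu$ annihilates all positive dilates of $g$, and
$$|g^{(i)}(t)|\le C\min\big(|t|^{N-i},|t|^{N+1-i}\big),\qquad 0\le i\le r .$$
On each compact interval, the $C^r$ norm of $g(c\,\cdot)$ is therefore $O(\min(c^N,c^{N+1}))$.

Let $e_\zeta(t)$ be $|t|^\zeta$ if $p$ is even and $\operatorname{sgn}(t)|t|^\zeta$ if $p$ is odd. For $N<\operatorname{Re}\zeta<N+1$,
$$\int_0^\infty g(ct)\,c^{-\zeta-1}dc=\hat g(\zeta)\,e_\zeta(t),\qquad\hat g(\zeta)=\int_0^\infty g(c)\,c^{-\zeta-1}dc,$$
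and the first integral converges absolutely in $C^r_{\rm loc}$. Hence $\hat g(\zeta)\,\mu(e_\zeta)=0$ in this strip.

The function $\hat g$ is holomorphic there, and it is not identically zero by uniqueness of the Mellin transform. The function $\mu(e_\zeta)$ is holomorphic on $\operatorname{Re}\zeta>r$, so it vanishes on that whole half-plane. Taking $\zeta=j$ and applying the Hahn–Banach theorem finishes the proof. ∎

### 5) Task maps produce arbitrary coefficients

**Lemma 6.** *Suppose $j\ge2$ and $t^{j-1}\in\Pi$. Then $V_d$ contains every gyroscopic force that is a homogeneous polynomial of degree $j$ in $v$ with smooth coefficients in $x$.*

*Proof.* For a smooth function $g$ on $\mathbb R^d$, write $\dot g=\nabla g\cdot v$. Define
$$T(g_1,\dots,g_j;\phi)=\dot g_1\cdots\dot g_j\,\nabla\phi-\frac{\dot\phi}{j}\sum_{i=1}^j\Big(\prod_{l\ne i}\dot g_l\Big)\nabla g_i .$$
This expression is symmetric and multilinear in $g_1,\dots,g_j$. When all $g_i$ equal $g$, it is the pullback of $v_1^{j-1}v^\perp$ along $(g,\phi)$. By polarization, every $T$ lies in $V_d$.

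Fix $g_3,\dots,g_j,\phi$. For a smooth function $g_0$, let $[g_0,g_1,g_2]$ be the class of $g_0\,T(g_1,g_2,\dots;\phi)$ modulo $V_d$. It is symmetric in its last two entries. The Leibniz rule gives
$$T(g_0g_1,g_2,\dots;\phi)=g_0\,T(g_1,g_2,\dots;\phi)+g_1\,T(g_0,g_2,\dots;\phi),$$
so the class is antisymmetric in its first two entries. Applying these two transpositions alternately, three times each, restores the original order and reverses the sign. The class is therefore zero.

Taking $g_1=\dots=g_j=\ell\cdot x$ and $\phi=k\cdot x$ shows that $g_0(x)$ times (7) lies in $V_d$. Lemma 2 completes the proof. ∎

### 6) Sufficiency

The parts $\gamma^\pm$ of a gyroscopic force are gyroscopic, and $V_d$ is linear. So we may treat each sign separately. By Lemma 4, the function $p_Y^\pm(t)=C_Y[\Delta^\pm](t)/t$ and all its positive dilates lie in $\Pi$.

*Suppose $\Delta^\pm$ is polynomial.* For $j\in D^\pm$, Lemma 3 gives a map $Y$ with $C_Y[\Delta_j](1)\ne0$. Then $p_Y^\pm$ is a polynomial with a nonzero coefficient of $t^{j-1}$. A linear combination of its dilates isolates this term, so $t^{j-1}\in\Pi$. By Lemma 6, $V_d$ contains all gyroscopic forces of degree $j$ with smooth coefficients. Taking $r=0$ and passing to limits gives those with continuous coefficients.

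*Suppose $\Delta^\pm$ is not polynomial.* Then
$$R=\Delta^\pm-\sum_{j\in D^\pm,\ j\le K+2}\Delta_j$$
is nonzero. Lemma 3 gives a map $Y$ with $C_Y[R](1)\ne0$. Now $C_Y[R]$ is $C_Y[\Delta^\pm]$ minus its Taylor polynomial of degree $K+2$. If $C_Y[\Delta^\pm]$ were a polynomial, the growth bound would limit its degree to $K+2$, and $C_Y[R]$ would vanish. So $p_Y^\pm$ is not a polynomial.

By Lemmas 5 and 6, $V_d$ contains all homogeneous polynomial gyroscopic forces with smooth coefficients that have parity $\pm$ and degree at least $r+2$.

Let $\gamma$ be a $C^r$ gyroscopic force of this parity that vanishes near $\{v=0\}$. With $\beta=\gamma/|v|^{2r+2}$, we have
$$\gamma=|v|^{2r}\big(|v|^2\beta-(\beta\cdot v)v\big).\tag{8}$$
Approximate $\beta$ in $C^r_{\rm loc}$ by polynomials in $(x,v)$ with the same parity in $v$. Substituting them into (8) gives gyroscopic polynomials of parity $\pm$, all of whose homogeneous components have degree at least $2r+2$. Hence $\gamma\in V_d$.

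Finally take $r=0$. Every continuous gyroscopic force vanishes at $v=0$, as follows by letting $t\to0^+$ in $v\cdot\gamma(x,tv)=0$. Radial cutoffs therefore approximate it locally uniformly by gyroscopic forces of the same parity that vanish near $\{v=0\}$. This proves Theorem 2. ∎

## Appendix C: Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Rescale $e$ so that $y_0+[-1,1]e\subset U$, and define $\psi_\epsilon(s)=y_0+\sin(\epsilon s)e$ on $\mathbb R$. Since $h=O(|w|^2)$,
$$\epsilon^{-2}\psi_\epsilon^*\tau\to\big(e^\top M(y_0,0)e\big)\,a\quad\text{in }C^r_{\rm loc}\text{ as }\epsilon\to0 .$$
So the Euclidean leaf $a=\mathrm{EL}(\frac12v^2)$ lies in $\mathcal T_1$.

Nash's theorem [2] states that every smooth Riemannian manifold, compact or not, has a smooth isometric embedding in a Euclidean space. Thus $G=\sum_i\nabla\phi_i\nabla\phi_i^\top$ for finitely many smooth functions $\phi_i$. Pulling the Euclidean leaf back along them and summing gives $\tau_G\in\mathcal T_d$.

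Part 6 of Appendix B gives $\gamma\in V_d$. This holds with $r=0$ for continuous $\gamma$, and with any $r$ for smooth $\gamma$ vanishing near $\{v=0\}$. Hence $\tau_G+\gamma\in\mathcal T_d$. ∎

*Proof of Theorem 3.* At a fixed $x$, the inertia of a pulled-back certified leaf is $J^\top RJ$ plus terms (5) with $\ell=J^\top\ell_i$. The matrix $J^\top RJ$ is itself a sum of such terms, with $g=1$. Since $\mathcal K$ is a closed convex cone, the condition is necessary.

Conversely, suppose $M(x,\cdot)\in\mathcal K$ for all $x$. Fix $Z=\{|x|\le\rho,\ |v|\le\rho\}$. Mollify $M$ in $x$ with a nonnegative kernel, and replace the convolution by a Riemann sum. This gives a finite sum $\sum_ic_i(x)M(x_i,v)$, with smooth $c_i\ge0$, that approximates $M$ and its first $x$-derivatives uniformly on $Z$. Next replace each $M(x_i,\cdot)$ by a sufficiently close finite sum of terms (5). Call the result $M'$. Both $M-M'$ and $\partial_x(M-M')$ can be made arbitrarily small on $Z$.

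The matrix $M'$ is the inertia of a certified GDS $\tau'=M'a+h'$, whose metric is a sum of terms $c_i(x)g(\ell\cdot v)\ell\ell^\top$. Let $E$ and $E'$ be the two energies. By (3), $\nabla_x(E-E')$ is small on $Z$. By (2), the force
$$\gamma=h-h'-\nabla_x(E-E')$$
is gyroscopic. We have
$$Ma+h=\tau'+\gamma+\big[(M-M')a+\nabla_x(E-E')\big],$$
and the coefficients of the bracket are small on $Z$.

The workspace leaf of Section VI-A is universal, and it remains certified under weights and gains. So $\gamma$ is a limit of trees of certified leaves. Adding such a tree to $\tau'$ approximates $Ma+h$ on $Z$ to any accuracy. Letting $\rho\to\infty$ completes the proof. ∎
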